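\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{xspace}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\OPT}{\textnormal{\textsc{Opt}}\xspace}
\newcommand{\OFF}{\textnormal{\textsc{Off}}\xspace}
\newcommand{\ALG}{\textnormal{\textsc{Alg}}\xspace}
\newcommand{\SAM}{\textnormal{\textsc{Sam}}\xspace}
\newcommand{\LMA}{\textnormal{\textsc{Lma}}\xspace}
\newcommand{\DLM}{\textnormal{\textsc{Dlm}}\xspace}

\title{A Simple Analysis For Online Min-Sum Set Cover}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In the online Min-Sum Set Cover problem, a list of $n$ elements serves a stream
of sets, each with at most $r$ members. A set costs the position of its earliest
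member, and between requests the list may be rearranged at unit cost per
adjacent swap. Bienkowski and Mucha (AAAI 2023) proved that the competitive
ratio against the dynamic optimum is bounded by a function of $r$ alone:
$O(r^2)$ with randomization and $O(r^4)$ without it. Basiak, Bienkowski and
Tatarczuk (WAOA 2023) then attained $O(r^2)$ deterministically.

We give a short, self-contained proof of these bounds, by showing that an
efficient deterministic variant of their algorithms is strictly
$32r^2$-competitive. The proof uses one potential, in which each element
contributes a linear expression truncated at zero. It needs no auxiliary
problem, no randomness, no rounding of positions, and no restriction on the
offline solution. The same inequality gives the asymptotically optimal ratio
$O(r)$ against the static optimum.
\end{abstract}


\section{Introduction}

A shop or a search engine shows a ranked list to its visitors, and each visitor
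reads from the top until something of interest appears. The Min-Sum Set Cover
(MSSC) problem models this by identifying a visitor with the set of elements
they would accept, and charging the position of the earliest such element. If
all sets are known and a single ranking is to be chosen, the greedy algorithm is
a $4$-approximation~\cite{BaBHST98,FeLoTe04}, and achieving any smaller constant
is NP-hard~\cite{FeLoTe04}.

This paper concerns the \emph{online} version, introduced by Fotakis et
al.~\cite{FoKKSV20}. The sets are revealed one by one. After paying for a set,
an algorithm may revise its ranking, at the price of one unit for each swap of
neighbors. The difficulty is that a request does not reveal which of its members
deserves to be promoted, and promoting all of them may cost far more than the
request itself.


\subsection{Competitive ratio}

Our benchmark is the \emph{dynamic} optimum \OPT, which knows the whole input,
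starts from the same list as the online algorithm, and may rearrange it at the
same prices. An online algorithm \ALG is $c$-competitive if, on all inputs, its
(expected) cost exceeds $c$ times the cost of \OPT by at most a constant
independent of the requests. It is \emph{strictly} $c$-competitive if this
constant is zero. Throughout, $n$ is the length of the list and $r$ is the size
of the largest requested set.


\subsection{Previous and our results}

Fotakis et al.~\cite{FoKKSV20} proved a lower bound of $\Omega(r)$ for
deterministic algorithms and an upper bound of $O(r^{3/2}\sqrt{n})$. The
dependence on $n$ was removed by Bienkowski and Mucha~\cite{BieMuc23}, whose
main theorem provides a randomized $O(r^2)$-competitive algorithm and a
deterministic $O(r^4)$-competitive one. They reduce MSSC to a problem called
Exponential Caching, solve that problem with a randomized algorithm \LMA, and
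derandomize using a general result of Ben-David et al.~\cite{BeBKTW94}.

The simplest earlier proof that we know of is due to Basiak, Bienkowski and
Tatarczuk~\cite{BaBiTa23}. Their algorithm \DLM acts directly on the list, and
is deterministic and $O(r^2)$-competitive. Its analysis groups positions by
powers of two, and uses two potentials, four parameters and nine lemmas. Both
papers also replace \OPT by an approximately optimal solution that only moves
requested elements to the front.

We prove that a deterministic algorithm \SAM is strictly $32r^2$-competitive
(Theorem~\ref{thm:main}). It runs in polynomial time and does not need to know
$r$. As it is deterministic, its guarantee also holds against adaptive
adversaries. This gives both parts of the main theorem of~\cite{BieMuc23}, as
well as the upper bounds of~\cite{BaBiTa23}; see Table~\ref{tab:results}. Our
contribution is the proof, not the asymptotic ratio.

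\begin{table}[t]
\centering
\begin{tabular}{r|c|c|c}
 & & dynamic optimum & static optimum \\
\hline
\LMA~\cite{BieMuc23} & rand & $O(r^2)$ & $O(r^2)$ \\
\LMA derandomized~\cite{BieMuc23} & det & $O(r^4)$ & $O(r^4)$ \\
\DLM~\cite{BaBiTa23} & det & $O(r^2)$ & $O(r)$ \\
\SAM (this paper) & det & $32r^2$ & $32r$ \\
\hline
Lower bound~\cite{FoKKSV20} & det & $\Omega(r)$ & $\Omega(r)$ \\
\hline
\end{tabular}
\caption{Guarantees of budget-based algorithms for online MSSC.}
\label{tab:results}
\end{table}

The algorithm is a minor variant of \DLM. The idea of giving budgets to the
requested elements, and moving an element to the front once its budget covers
the move, is from~\cite{BieMuc23}. Dividing the increments by the size of the
request is from~\cite{BaBiTa23}. Both papers also use the counting argument
behind our Lemma~\ref{lem:move}: only a few elements fit near the front of the
offline list.

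What changes is the accounting. The main potentials of~\cite{BieMuc23,BaBiTa23}
have two branches. In one, the budget of an element counts positively, as
savings for a future move. In the other, it counts negatively, as progress. Much
of the work goes into controlling the jump between the branches. We instead
bound the reordering cost by the access cost beforehand, with no potential
involved. The potential then only has to measure progress, and it can be chosen
without any jump. Shifting an element by one place, on either list, changes it
only slightly, so we can follow an arbitrary offline solution swap by swap.


\subsection{Related work: static optimality}

A weaker benchmark is the \emph{static} optimum, the best single ordering in
hindsight. Against it, the technique of Blum and Burch~\cite{BluBur00} gives a
randomized constant ratio, and Fotakis et al.~\cite{FoKKSV20} obtained a
deterministic ratio of $5r+2$. Both algorithms take exponential time. \DLM
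attains $O(r)$ in polynomial time~\cite{BaBiTa23}.


\subsection{Other related work}

For $r=1$, MSSC is the list update problem, and \SAM becomes the Move-To-Front
rule analyzed by Sleator and Tarjan~\cite{SleTar85}. Potentials of a shape
similar to ours have appeared for other relatives of list update. Avin et
al.~\cite{AvBSSS22} analyze self-adjusting trees using a truncated difference
between the online level of an element and twice its offline level. Azar,
Lewkowicz and Vainstein~\cite{AzLeVa24} use piecewise linear functions of the
online and offline positions for list update with time windows.


\subsection{Problem definition and notation}

A list on a universe $U$ of $n$ elements is a bijection
$\pi\colon U \to \{1,\dots,n\}$, with position $1$ being the front. An input
consists of a list $\pi_0$ and nonempty sets $R_1,\dots,R_m \subseteq U$, each
of size at most $r$. In step $t$, an algorithm learns $R_t$ and pays the
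\emph{access cost} $\min_{z\in R_t}\pi_{t-1}(z)$. It then turns $\pi_{t-1}$ into
a list $\pi_t$ of its choice by swapping adjacent elements. The number of swaps
is its \emph{reordering cost}. An online algorithm must choose $\pi_t$ before
seeing any later set.

We fix an input, and in formulas we let the name of an algorithm stand for its
total cost on this input.


\section{Solving Min-Sum Set Cover}

The algorithm \textsc{Share-And-Move} (\SAM) keeps a budget $b(z)\ge 0$ for each
element $z$, starting from zero. It shares the access cost of a request equally
among the budgets of the requested elements. An element whose budget reaches its
position spends the budget on a move to the front. In Algorithm~\ref{alg:sam}
and below, $\pi$ denotes the current list of \SAM.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{\textsc{Share-And-Move} on a request $R$}
\label{alg:sam}
\textbf{pay} the access cost $\ell \gets \min_{z\in R}\pi(z)$\;
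\ForEach{$z\in R$, in any order,}{
    $b(z) \gets b(z) + \ell/|R|$\;
    \If{$b(z)\ge\pi(z)$}{
        \textbf{move} $z$ to the front and set $b(z)\gets 0$\;
    }
}
\end{algorithm}

By a \emph{move} we mean one execution of the last line, including the reset of
the budget. A move from position $p$ takes $p-1$ swaps and shifts each of the
preceding elements back by one place. A request is thus processed with $O(rn)$
arithmetic operations. Budgets are integer multiples of $1/r!$ smaller than
$2n$, so the running time is polynomial.


\subsection{Budget invariant}

Let $A$ be the total access cost of \SAM, and let $M$ be the sum, over all its
moves, of the position from which the move starts.

\begin{observation}
\label{obs:budget}
At the start of each iteration of the loop, $b(z)<\pi(z)$ for all $z\in U$.
Furthermore, $M\le A$, and hence $\SAM\le A+M\le 2A$.
\end{observation}

\begin{proof}
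The inequality $b(z)<\pi(z)$ holds initially. An iteration enforces it for the
element being processed, while all other elements keep their budgets and can
only be shifted back. For the second claim, the budgets receive $A$ units in
total, and a move from position $p$ uses up at least $p$ of them.
\end{proof}


\subsection{Potential function}

It remains to bound $A$. Fix any offline solution \OFF. Let $\pi^*$ denote its
current list, $A^*$ its total access cost, and $S^*$ its total number of swaps.
We set $\Phi=\sum_{z\in U}\Phi_z$, where
\[
    \Phi_z=\max\bigl\{0,\; 2\pi(z)-b(z)-8r\cdot\pi^*(z)\bigr\}.
\]
Thus, an element has positive potential only if \SAM keeps it much deeper than
\OFF does, and its budget counts as progress towards the front.

We order the events of a step as follows: both algorithms pay their access
costs, then \SAM runs its loop, and then \OFF performs its swaps one at a time.
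Only three kinds of events affect $\Phi$: moves of \SAM, budget increases, and
swaps of \OFF. We take them in turn.


\subsection{Actions of SAM}

\begin{lemma}
\label{lem:move}
A move from position $p$ increases $\Phi$ by at most $p/(2r)$.
\end{lemma}

\begin{proof}
The potential of the moved element becomes zero. Any other affected element $w$
is shifted back by one place, to a position at most $p$. So $\Phi_w$ grows by at
most $2$. It grows only if its new value is positive, which requires
$8r\cdot\pi^*(w)<2p$. As the positions $\pi^*(w)$ are distinct positive
integers, at most $p/(4r)$ elements satisfy this inequality.
\end{proof}

\begin{lemma}
\label{lem:share}
In a step in which \SAM and \OFF have access costs $\ell$ and $\ell^*$,
respectively, the budget increases together lower $\Phi$ by at least
$\ell/r-8\ell^*$.
\end{lemma}

\begin{proof}
No budget increase raises $\Phi$, so it suffices to consider the increase for
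the element $u\in R$ with $\pi^*(u)=\ell^*$. When its iteration starts, $u$ has
not yet been moved to the front in this step, so $\pi(u)\ge\ell$. By
Observation~\ref{obs:budget}, at this moment $2\pi(u)-b(u)\ge\ell$, and hence
$\Phi_u\ge\ell-8r\ell^*$. Adding $\ell/|R|$ to $b(u)$ therefore lowers $\Phi_u$
by
\[
    \min\Bigl\{\frac{\ell}{|R|},\,\Phi_u\Bigr\}
    \;\ge\; \frac{\min\{\ell,\Phi_u\}}{r}
    \;\ge\; \frac{\ell-8r\ell^*}{r}.
    \qedhere
\]
\end{proof}


\subsection{Movement of OFF}

\begin{observation}
\label{obs:swap}
A swap of \OFF increases $\Phi$ by at most $8r$.
\end{observation}

\begin{proof}
Only one element has its value of $\pi^*$ decreased, and it is decreased by one.
\end{proof}


\subsection{Competitiveness}

\begin{theorem}
\label{thm:main}
The deterministic algorithm \SAM is strictly $32r^2$-competitive for the Min-Sum
Set Cover problem. It is also $32r$-competitive against the static optimum.
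\end{theorem}

\begin{proof}
Let $\Phi^0$ be the initial potential. The final potential is non-negative, so
summing Lemma~\ref{lem:move}, Lemma~\ref{lem:share} and
Observation~\ref{obs:swap} over the whole input gives
\[
    0 \;\le\; \Phi^0+\frac{M}{2r}-\Bigl(\frac{A}{r}-8A^*\Bigr)+8r\cdot S^*.
\]
By Observation~\ref{obs:budget}, $M\le A$. Thus,
$A/(2r)\le 8A^*+8r\cdot S^*+\Phi^0$, and
\[
    \SAM \;\le\; 2A \;\le\; 32r\cdot A^*+32r^2\cdot S^*+4r\cdot\Phi^0.
\]
For $\OFF=\OPT$, the two lists are initially equal, so $\Phi^0=0$ and
$\SAM\le 32r^2\cdot(A^*+S^*)=32r^2\cdot\OPT$. If instead \OFF keeps an arbitrary
fixed list, then $S^*=0$ and $\Phi^0\le\sum_{z\in U}2\pi_0(z)=n(n+1)$, which
gives the second claim.
\end{proof}


\section{Conclusions}

We derived the $O(r^2)$ bound for online Min-Sum Set Cover from a single
truncated linear potential. The proof also locates the quadratic loss: the
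access cost of the offline solution is multiplied only by $O(r)$, and the factor
$O(r^2)$ applies to its swaps alone.

The gap between $\Omega(r)$ and $O(r^2)$ for deterministic algorithms is not
narrowed here. Fotakis et al.~\cite{FoKKSV20} conjecture that $O(r)$ is
attainable, while Basiak et al.~\cite{BaBiTa23} show that the quadratic bound is
tight for a class of algorithms that contains \DLM.


\end{document}
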